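# Distribution-free improvement of the positive-part James–Stein estimator in elliptical models

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask whether one estimator can dominate the positive-part James–Stein estimator under all elliptically contoured distributions at once. When the covariance matrix is unknown, we construct such an estimator for every $N>p\ge3$ and every shrinkage constant. When only a scale is unknown, with $k$ residual degrees of freedom and the usual constant, such an estimator exists if and only if $(p,k)\ne(3,1)$. In the exceptional case the positive-part rule is generalized Bayes for an explicit prior. It is then admissible among all estimators, even if the error law ranges only over finite signed mixtures of normal densities.

*Key Words and Phrases:* Admissibility, Baranchik type estimator, Elliptically contoured distribution, Positive-part James–Stein estimator, Robustness, Signed normal mixture.

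## 1. Introduction

Many risk inequalities for shrinkage estimators survive when normal errors are replaced by elliptically contoured ones. We study whether the inadmissibility of the positive-part James–Stein estimator is robust in this sense.

Consider the location model
$$Y_i=\theta+\epsilon_i\in\mathbb R^p,\qquad 1\le i\le N,\qquad N>p\ge3. \tag{1.1}$$
For an unknown positive definite $\Sigma$, the vector $(\Sigma^{-1/2}\epsilon_1,\dots,\Sigma^{-1/2}\epsilon_N)$ is spherically symmetric in $\mathbb R^{Np}$. Its length $R>0$ has an arbitrary law with $ER^2<\infty$. This covers the mixtures of normal densities with a signed weight used by Srivastava and Bilodeau (1989) and Arashi (2012). The loss is $N(\delta-\theta)^\top\Sigma^{-1}(\delta-\theta)$.

Put $S=\sum_i(Y_i-\bar Y)(Y_i-\bar Y)^\top$ and $F=N\bar Y^\top S^{-1}\bar Y$. The Baranchik type estimators are
$$\{1-r(F)/F\}\,\bar Y, \tag{1.2}$$
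and $r(F)=\min(F,\alpha)$, with $\alpha>0$, gives the positive-part rule.

We work in a canonical model $\mathcal M(p,k,m)$, where $p\ge3$, $k\ge1$ and $m\ge0$. The vector $(X-\theta,U,W)\in\mathbb R^p\times\mathbb R^k\times\mathbb R^m$ is spherically symmetric, with length $R$ as above. Only $Z=(X,U)$ is observed, and the loss is $\|\delta-\theta\|^2$. The case $m=0$ is the canonical linear model with spherical errors and unknown scale.

**Lemma 1.1.** *The risk of (1.2) equals that of $\{1-r(F)/F\}X$, with $F=\|X\|^2/\|U\|^2$, in $\mathcal M(p,N-p,N(p-1))$ at the parameter $\sqrt N\Sigma^{-1/2}\theta$.*

**Proof:** Let $X=\sqrt N\Sigma^{-1/2}\bar Y$. Helmert's transformation gives $\Sigma^{-1/2}S\Sigma^{-1/2}=D^\top D$, where $D$ is $(N-1)\times p$ and $(X-EX,D)$ is spherical with length $R$. With $e=X/\|X\|$ we have $F=\|X\|^2/w$. Here $w=1/e^\top(D^\top D)^{-1}e$ is the squared distance from $De$ to $D(e^\perp)$.

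Given $X$ and the Frobenius norm $\|D\|$, the matrix $D$ is uniform on a sphere. So the conditional law of $w/\|D\|^2$ can be computed for Gaussian $D$. In that case $w$ and $\|D\|^2-w$ are independent $\chi^2_{N-p}$ and $\chi^2_{N(p-1)}$ variables. The ratio $\|U\|^2/(\|U\|^2+\|W\|^2)$ has the same conditional beta law. ∎

Write
$$n=p+k,\qquad V=\|X\|^2/\|Z\|^2=F/(1+F),\qquad \delta_\psi=\psi(V)X .$$
The positive-part rule $\delta^+_\alpha$ corresponds to
$$\psi(v)=\frac{(v-v_0)_+}{v(1-v_0)},\qquad v_0=\frac{\alpha}{1+\alpha}. \tag{1.3}$$
We write $\delta^+$ when $\alpha$ is the James–Stein constant $(p-2)/(k+2)$. An estimator *uniformly improves* another if, for every law of $R$, its risk is nowhere larger and is strictly smaller at $\theta=0$. Our objective is to decide when $\delta^+$ can be uniformly improved.

The question is suggested by Arashi (2012), who discusses conditions for dominating the James–Stein estimator and their robustness over signed normal mixtures. We use no result of that paper. We also drop its Schwartz condition on $r$, since a nonnegative, nondecreasing, rapidly decreasing function is zero.

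Robust improvements on $X$ go back to Cellier et al. (1989); see Kubokawa and Srivastava (2001) for unknown covariance. Maruyama (2003) improved on the *untruncated* James–Stein estimator simultaneously for all unimodal spherical densities. Maruyama and Takemura (2026) give further improvements on the untruncated rule under normality.

The closest work is that of Shao and Strawderman (1994), who improved on the positive-part rule under normality with known variance. As I recall, they later treated a common unknown normal variance too. We borrow their idea of a small perturbation that changes sign.

The usual way to transfer a normal result to spherical laws is a pointwise inequality between unbiased risk estimates. Maruyama and Strawderman (2017, Theorem 2.1 and Section 2.1) showed, for $k\ge3$, that no Baranchik type rule improves on $\delta^+$ in that way. We use instead the higher-order monotonicity of the weight against which the risk estimate is integrated.

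## 2. Risk Derivations

Set
$$a=\frac n2,\quad b=\frac{n+m}2,\quad c=\frac p2,\quad d=\frac{p+m}2,\quad \omega(v)=v^{p/2}(1-v)^{k/2-1}.$$
The letter $C$ denotes positive constants, which may change from line to line. By conditioning on $R$ and rescaling, it suffices to compute risks for $R=1$ and $\|\theta\|=\lambda$. We denote the corresponding expectation by $E_\lambda$.

Let $\xi$ be one coordinate of a uniform unit vector in $\mathbb R^p$. For $0<v<1$ define
$$h_\lambda(v)=E\int_0^\infty\rho^{n-1}\big(1-\lambda^2+2\rho\lambda\sqrt v\,\xi-\rho^2\big)_+^{m/2}\,d\rho, \tag{2.1}$$
where $t_+^0=1\{t>0\}$. This function is jointly continuous in $(\lambda,v)$, and $h_0$ is a positive constant. For $\lambda>0$ put $\tau=1-\lambda^{-2}$.

**Lemma 2.1.** *For $0<\lambda<1$, $h_\lambda(v)$ is a positive multiple of ${}_2F_1(-b,a;c;v/\tau)$. Also $h_1(v)=Cv^b$. For $\lambda>1$, $h_\lambda(v)=C(\lambda^2-1)^bK(v/\tau)$, where $K=0$ on $(0,1]$ and*
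$$K(\zeta)=\frac{(\zeta-1)^d}{\Gamma(d+1)}\,{}_2F_1\Big(-\frac k2,\,b+c;\,d+1;\,1-\zeta\Big),\qquad\zeta>1. \tag{2.2}$$
*Each $h_\lambda$ is $C^1$, and its distributional derivatives of integer orders $j\le d+1$ are nonnegative. For $\lambda>0$ it is strictly increasing on $\{v>\tau\}$.*

**Proof:** The case $\lambda=1$ follows by rescaling $\rho$.

For $\lambda<1$, rescaling shows that $h_\lambda(v)$ is proportional to $E\Phi(\sqrt{-v/\tau}\,\xi)$, where
$$\Phi(y)=\int_0^\infty\rho^{n-1}(1+2\rho y-\rho^2)_+^{m/2}d\rho
=\varrho^{n+m}\int_0^1t^{n-1}(1-t)^{m/2}(t+\varrho^{-2})^{m/2}dt$$
and $\varrho=y+\sqrt{1+y^2}$. Thus $\Phi$ is real analytic in $(y,m)\in\mathbb R\times(-2,\infty)$. For $m>4j$, differentiation under the first integral gives
$$\Phi^{(2j)}(0)=2^{2j-1}\,\frac{\Gamma(m/2+1)\Gamma(a+j)}{\Gamma(b+1-j)},$$
and analyticity extends this to all $m\ge0$. Since $E\xi^{2j}=(1/2)_j/(c)_j$, we obtain the stated hypergeometric series for small $v$. Analyticity gives the formula for all $v$.

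For $\lambda>1$, rescaling gives $h_\lambda(v)=(\lambda^2-1)^bK_1(v/\tau)$, with
$$K_1(\zeta)=E\int_0^\infty\rho^{n-1}(2\rho\sqrt\zeta\,\xi-1-\rho^2)_+^{m/2}d\rho .$$
For large $s$, integration in $\zeta$ first shows that $\int_0^\infty\zeta^{-s-1}K_1\,d\zeta$ equals
$$2\,\mathrm B\big(2s-\tfrac m2,\tfrac m2+1\big)\,4^s\,E\xi_+^{2s}\int_0^\infty\frac{\rho^{n+2s-1}\,d\rho}{(1+\rho^2)^{2s-m/2}}
=C\,\frac{\Gamma(s+a)\Gamma(s-b)}{\Gamma(s+1)\Gamma(s+c)} .$$
Here we used $E\xi_+^{2s}=C\,\Gamma(s+\frac12)/\Gamma(s+c)$ and the duplication formula. Now recall Pfaff's formula
$${}_2F_1(a_1,a_2;a_3;-t)=(1+t)^{-a_2}\,{}_2F_1\big(a_3-a_1,a_2;a_3;\tfrac t{1+t}\big). \tag{2.3}$$
With $w=1-1/\zeta$, it turns $\int\zeta^{-s-1}K\,d\zeta$ into
$$\frac1{\Gamma(d+1)}\int_0^1w^d(1-w)^{s+a-1}\,{}_2F_1(b+1,b+c;d+1;w)\,dw .$$
Termwise integration and Gauss's summation give the same gamma ratio. By uniqueness of Mellin transforms, $K_1=CK$.

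It remains to check signs. The function (2.3) is positive when $t\ge0$, $a_2>0$ and $a_3>\max(0,a_1)$. For $\lambda<1$ and $j\le d+1<b+1$, the derivative $h_\lambda^{(j)}$ is a positive multiple of ${}_2F_1(j-b,a+j;c+j;v/\tau)$, so it is positive. The case $\lambda=1$ is clear. For $j<d+1$ and $\zeta>1$,
$$K^{(j)}(\zeta)=\frac{(\zeta-1)^{d-j}}{\Gamma(d+1-j)}\,{}_2F_1\Big(-\frac k2,\,b+c;\,d+1-j;\,1-\zeta\Big)>0,$$
and no point mass arises at $\zeta=1$. If $d$ is an integer, $K^{(d)}$ jumps from $0$ to $1$ at $\zeta=1$. After that its derivative is $\frac k2(b+c)\,{}_2F_1(1-\frac k2,b+c+1;2;1-\zeta)>0$. Finally, $K$ is $C^1$ because $d>1$. ∎

The next lemma is a form of the standard Stein identities for spherical laws.

**Lemma 2.2.** *There is $C_0=C_0(p,k,m)>0$ such that, for every Lipschitz $\phi$ with compact support in $(0,1)$,*
$$E_\lambda[\phi(V)\|X\|^2]=C_0\int\phi\,\omega\,(ah_\lambda+vh_\lambda')\,dv,\qquad
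E_\lambda[\phi(V)\theta^\top X]=C_0\int\phi\,\omega\,h'_\lambda\,dv .$$

**Proof:** Consider the unit ball of $\mathbb R^{n+m}$ centred at $(\theta,0,0)$. Integrate out the last $m$ coordinates and use polar coordinates for $z$. This shows that the integral over the ball of a function $f(v)$ is proportional to $\int fh_\lambda\,\omega v^{-1}dv$.

Put $\phi_1=v\phi/(1-v)$. The Lipschitz fields $(\phi(v)x,0,0)$ and $(0,\phi_1(v)u,0)$ have divergences $p\phi+2v(1-v)\phi'$ and $k\phi_1-2v(1-v)\phi_1'$. The divergence theorem, followed by integration by parts in $v$, gives
$$E_\lambda[\phi\,X^\top(X-\theta)]=C_0\int\phi\,\omega\{ah_\lambda-(1-v)h_\lambda'\},\qquad
E_\lambda[\phi_1\|U\|^2]=C_0\int\phi\,\omega(ah_\lambda+vh_\lambda').$$
Since $\phi_1(V)\|U\|^2=\phi(V)\|X\|^2$, both claims follow. ∎

Let $\psi:(0,1)\to[0,1]$ be locally Lipschitz. Define $H>0$, up to a constant factor, by
$$\frac{H'}{H}=\frac{a\psi}{1-v\psi},\qquad\text{that is,}\qquad\psi=\frac{H'}{aH+vH'}. \tag{2.4}$$

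**Lemma 2.3.** *Let $I=[v_-,v_+]\subset(0,1)$. Suppose that $\varphi\in L^\infty(I)$ satisfies $\int_I\varphi h_\lambda\ge0$ for all $\lambda\ge0$, and $\int_I\varphi H<0$. Put*
$$\kappa=-\frac{\int_I\varphi H}{\int_IH},\qquad
g(v)=-\frac{1_I(v)\int_{v_-}^v(\varphi+\kappa)H}{\omega(v)\{1-v\psi(v)\}H(v)},\qquad
B=\|a\omega g^2-(v\omega g^2)'\|_\infty . \tag{2.5}$$
*If $\varepsilon>0$ and $\varepsilon B<2\kappa$, then $\delta_{\psi+\varepsilon g}$ uniformly improves $\delta_\psi$. The risk decreases by at least*
$$C_0\,\varepsilon(2\kappa-\varepsilon B)\,E\Big[R^2\int_Ih_{\|\theta\|/R}(v)\,dv\Big]. \tag{2.6}$$

**Proof:** By the choice of $\kappa$, the function $g$ vanishes at both ends of $I$, and it is Lipschitz. Write $h=h_\lambda$ and $G=\omega(1-v\psi)Hg$, so that $G'=-(\varphi+\kappa)H$ on $I$. By Lemma 2.2, the risk of $\delta_{\psi+\varepsilon g}$ minus that of $\delta_\psi$, at $R=1$, is $C_0$ times
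$$2\varepsilon\int_I\omega g\{a\psi h-(1-v\psi)h'\}+\varepsilon^2\int_I\omega g^2(ah+vh').$$
By (2.4), the first integral equals
$$-\int_IG\,(h/H)'=-\int_I(\varphi+\kappa)h\le-\kappa\int_Ih .$$
The second equals $\int_I\{a\omega g^2-(v\omega g^2)'\}h\le B\int_Ih$. Rescaling and averaging over $R$ gives (2.6), which is positive at $\theta=0$. ∎

For the positive-part rule (1.3) we take
$$H(v)=v^{-av_0}(1-v)^{-a(1-v_0)}\quad(v\ge v_0),\qquad H(v)=H(v_0)\quad(v\le v_0).$$
For $v>v_0$ we have $H'/H=a(v-v_0)/\{v(1-v)\}$. Therefore
$$H'(v_0)=0,\qquad J:=H''(v_0+)=\frac{aH(v_0)}{v_0(1-v_0)}>0,\qquad H'''(v_0+)=\frac{2J(2v_0-1)}{v_0(1-v_0)}. \tag{2.7}$$

**Lemma 2.4.** *Suppose that $\delta_\alpha^+$ cannot be uniformly improved. Then for every $v_+\in(v_0,1)$ there is a locally finite measure $\mu\ge0$ on $\{\lambda:v_0\le\tau<v_+\}$ such that*
$$H(v)-H(v_0)=\int h_\lambda(v)\,\mu(d\lambda),\qquad v_0\le v<v_+ . \tag{2.8}$$

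**Proof:** Let $I=[v_0/2,v_+]$. By Lemma 2.3 and the Hahn–Banach theorem, $H$ lies in the closed convex cone generated by the $h_\lambda$ in $L^1(I)$. For $\lambda\ge\lambda_+=(1-v_+)^{-1/2}$, the function $h_\lambda$ vanishes on $I$. Hence $H=\lim_j\int h_\lambda\,d\mu_j$ in $L^1(I)$, for some measures $\mu_j\ge0$ on $[0,\lambda_+)$.

On that interval $\lambda\mapsto\int_Ih_\lambda$ is continuous and positive. So the $\mu_j$ are uniformly bounded on compact sets, and a subsequence converges vaguely to some $\mu$. For $v<v_+$, the map $\lambda\mapsto h_\lambda(v)$ is continuous with compact support in $[0,\lambda_+)$. It follows that $H(v)=\int h_\lambda(v)\,d\mu$ for almost every $v\in[v_0/2,v_+)$, and by continuity for all such $v$.

Now $H(v_0)=H(v_0/2)$, whereas $h_\lambda(v_0)>h_\lambda(v_0/2)$ when $\lambda>0$ and $\tau<v_0$. These values of $\lambda$ therefore carry no mass. Removing the constant contributed by $\lambda=0$ gives (2.8). ∎

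In dimension three, (2.8) can be solved. Let $T_n$ be the Chebyshev polynomial of the first kind. We use the identity of Cormack (1963):
$$\int_y^w\frac{T_n(t/y)\,T_n(t/w)}{\sqrt{t^2-y^2}\sqrt{w^2-t^2}}\,\frac{dt}t=\frac\pi{2yw},\qquad0<y<w. \tag{2.9}$$

**Lemma 2.5.** *Let $p=3$, $m=0$ and $\alpha=1/(k+2)$, so that $v_0=1/n$. Put $t_0=n^{-1/2}$, $\vartheta_w=\arccos(t_0/w)$ and*
$$\gamma(t)=(n-1)(1+nt^2)(1-t^2)^{-(n+3)/2},$$
$$Q(w)=\frac{\gamma(t_0)\cos n\vartheta_w}{\sqrt{w^2-t_0^2}}+\int_0^{\vartheta_w}\gamma'(w\cos\vartheta)\cos n\vartheta\,d\vartheta,\qquad t_0<w<1. \tag{2.10}$$
*Then $\mu$ satisfies (2.8) if and only if $(\lambda^2-1)^{n/2}\mu(d\lambda)=\pi^{-1}Q(\sqrt\tau)\,d\tau$.*

**Proof:** Here $\xi$ is uniform on $[-1,1]$. With $y=\sqrt\tau$ and $v=t^2$, the limits for $\rho$ in (2.1) are $\sqrt{\lambda^2-1}\exp\{\pm\operatorname{arcosh}(t\xi/y)\}$. Hence, for $t>y$,
$$t\,h_\lambda(t^2)=\frac{(\lambda^2-1)^{n/2}}n\int_y^t\sinh\{n\operatorname{arcosh}(s/y)\}\,ds .$$
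On the other side, $tH(t^2)=(1-t^2)^{-(n-1)/2}$ for $t\ge t_0$. So $t\{H(t^2)-H(v_0)\}$ has second derivative $\gamma$, and it vanishes at $t_0$ together with its first derivative.

Let $\nu$ be the measure $(\lambda^2-1)^{n/2}\mu$ expressed in the variable $y$. By Tonelli's theorem, (2.8) is equivalent to
$$\gamma(t)=\int_{[t_0,t)}\frac{T_n(t/y)}{\sqrt{t^2-y^2}}\,\nu(dy)\qquad\text{a.e.} \tag{2.11}$$
Apply the operator
$$\mathcal Af(w)=w\int_{t_0}^w\frac{f(t)\,T_n(t/w)}{t\sqrt{w^2-t^2}}\,dt .$$
It is injective on locally integrable functions. Indeed, the substitution $t\mapsto yw/t$ in (2.9), together with Fubini's theorem, gives
$$\int_{t_0}^s\frac{T_n(s/w)}{\sqrt{s^2-w^2}}\,\mathcal Af(w)\,dw=\frac\pi2\int_{t_0}^s\frac{f(t)}t\,dt .$$
By (2.9), $\mathcal A$ maps the right side of (2.11) to $\frac\pi2\int_{[t_0,w)}y^{-1}\nu(dy)$. It maps the left side to
$$\int_0^{\vartheta_w}\gamma(w\cos\vartheta)\frac{\cos n\vartheta}{\cos\vartheta}\,d\vartheta,$$
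which vanishes at $t_0$ and has derivative $Q$. So (2.11) is equivalent to $\nu(dy)=\frac2\pi yQ(y)\,dy$. ∎

## 3. Main Results

We first establish uniform improvement, and then treat the one case in which it is impossible.

**Theorem 3.1.** *If $p+m\ge5$, then $\delta_\alpha^+$ can be uniformly improved for every $\alpha>0$.*

*If $p+m\ge6$, the improvement is explicit. Divide $I=[v_0-2\ell,v_0+3\ell]$ into five equal intervals, and let $\varphi$ take the values $1,-4,6,-4,1$ on them in that order. For all sufficiently small $\ell>0$, the constant $\kappa$ in (2.5) is positive, and*
$$\big\{(1-\alpha/F)_++\varepsilon\,g(V)\big\}X,\qquad\varepsilon>0,\quad\varepsilon B<2\kappa, \tag{3.1}$$
*uniformly improves $\delta_\alpha^+$. If $R$ has unbounded support, the improvement is strict at every $\theta$.*

**Proof:** Let $d>2$. By Lemma 2.1, the right side of (2.8) is $O\{(v-v_0)^d\}$ as $v\downarrow v_0$. By (2.7), the left side is asymptotic to $\frac12J(v-v_0)^2$. So (2.8) is impossible, and Lemma 2.4 gives the first claim.

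Let $d\ge3$. Then $h_\lambda^{(4)}\ge0$ as a distribution, so the fourth differences of $h_\lambda$ are nonnegative. The quantity $\int_I\varphi h_\lambda$ is an integral of such differences, and is therefore nonnegative. On the other hand, (2.7) gives
$$\int_I\varphi H=\frac{J\ell^3}6\,(6\cdot1-4\cdot7+19)+O(\ell^4)=-\frac{J\ell^3}2+O(\ell^4).$$
Lemma 2.3 now applies. The bound (2.6) is positive whenever $P(R>\|\theta\|)>0$. ∎

**Corollary 3.1.**

*(i) In model (1.1), for all $N>p\ge3$ and $\alpha>0$, the estimator (3.1), with $\bar Y$ in place of $X$, dominates $(1-\alpha/F)_+\bar Y$ for every $\Sigma$ and every elliptical law with finite second moments.*

*(ii) For all $p\ge3$, $k\ge1$ and $\alpha>0$, one estimator dominates $\delta_\alpha^+$ under all densities $f(\|x-\theta\|^2+\|u\|^2)$ with $f$ nonincreasing and finite second moments.*

**Proof:** For (i), use Lemma 1.1, with $k=N-p$ and $m=N(p-1)\ge8$. For (ii), such a density is a mixture of uniform laws on balls in $\mathbb R^n$. Each of these is the projection of a uniform law on a sphere in $\mathbb R^{n+2}$, so Theorem 3.1 applies with $m=2$. ∎

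**Remark 3.1.** The obstruction is not special to (1.3). Let $d\ge3$, and suppose that a rule $\delta_\psi$ as in (2.4) cannot be uniformly improved. Take $j=\lfloor d\rfloor+1$ and $\varphi=(-1)^j\chi^{(j)}$ in Lemma 2.3, with $\chi\ge0$ a test function. This shows that $H^{(j)}$ is a nonnegative measure. Hence $\psi$ must be of class $C^{\lfloor d\rfloor-2}$.

**Theorem 3.2.** *The estimator $\delta^+$ can be uniformly improved in $\mathcal M(p,k,m)$ whenever $(p,k,m)\ne(3,1,0)$.*

**Proof:** By Theorem 3.1 and Lemma 2.4, it suffices to rule out (2.8) in two cases.

*Case $p+m=4$.* Here $d=2$ and $\alpha\le2/3$, so $v_0<1/2$. Write the right side of (2.8) as $\int K(v/\tau)\,\nu(d\tau)$. Divide by $(v-v_0)^2$ and let $v\downarrow v_0$. Dominated convergence gives $\nu(\{v_0\})=Jv_0^2$.

Since $K''$ is nondecreasing and $K''(1+)=1$, we have $K(\zeta)\ge\frac12(\zeta-1)^2$ for $\zeta\ge1$. The atom alone therefore gives $H(v)-H(v_0)\ge\frac12J(v-v_0)^2$. This contradicts $H'''(v_0+)<0$ in (2.7).

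*Case $p=3$, $m=0$, $n\ge5$.* By Lemma 2.5, it is enough to find $w<1$ with $Q(w)<0$. Choose $\vartheta_w=3\pi/(4n)$. Then $\eta=\tan\vartheta_w<0.51$ and $w^2=(1+\eta^2)/n<1$.

The first term of (2.10) is $-\gamma(t_0)/(\sqrt2\,t_0\eta)$. The function
$$\gamma'(t)=(n^2-1)\,t(3+nt^2)(1-t^2)^{-(n+5)/2}$$
is positive and increasing, so the second term is at most $\gamma'(w)/n$. The ratio of this bound to the absolute value of the first term is
$$\frac{\eta\sqrt{1+\eta^2}\,(4+\eta^2)}{\sqrt2}\cdot\frac{n+1}{n(n-1)}\cdot\Big(1-\frac{\eta^2}{n-1}\Big)^{-(n+5)/2}\le1.73\cdot0.3\cdot1.42<1 .$$
For the last factor we used the bound $\exp\{(n+5)\eta^2/(2(n-1-\eta^2))\}\le e^{0.348}$. Hence $Q(w)<0$. ∎

The excluded case is a true exception. Let $\mathcal F$ be the set of probability densities on $\mathbb R^4$ that are finite linear combinations of $\mathcal N_4(0,\sigma^2I)$ densities, with coefficients of either sign.

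**Theorem 3.3.** *Let $(p,k,m)=(3,1,0)$. Suppose that a measurable estimator $\delta(X,U)$ has risk at most that of*
$$\delta^+=\Big(1-\frac{U^2}{3\|X\|^2}\Big)_+X$$
*for every $\theta\in\mathbb R^3$ and every error density in $\mathcal F$. Then $\delta=\delta^+$ Lebesgue almost everywhere.*

*Consequently, $\delta^+$ is admissible when the error density is an unknown member of $\mathcal F$, or of any larger class of spherical densities with finite second moments.*

**Proof:** We use the method of Blyth (1951), with squared cutoffs as in Brown and Hwang (1982) and a symmetrization in the manner of Eaton (1992). Maruyama and Strawderman (2021) also use two cutoffs at matched rates, in the normal model. Below, $z=(x,u)$ and $v=\|x\|^2/\|z\|^2$.

*Step 1: reduction to spheres.* Fix $\theta$. Let $D(R)$ be the risk of $\delta$ minus that of $\delta^+$, under the uniform law on the sphere of radius $R$. Both risks are finite under a normal law, so $D(R)R^3e^{-R^2}$ is integrable.

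For every nonzero real polynomial $P_0$, the function $e^{-R^2}P_0(e^{-R^2})^2$ is proportional to a member of $\mathcal F$. Thus
$$\int_0^\infty D(R)R^3e^{-R^2}P_0(e^{-R^2})^2\,dR\le0 .$$
Squares of polynomials approximate every nonnegative continuous function on $[0,1]$ uniformly. Hence, for each $\theta$, we have $D(R)\le0$ for almost every $R$.

*Step 2: positivity of $Q$.* Take $n=4$, $w^2=\tau$ and $s=(4\tau-1)/3\in(0,1)$. Multiply (2.10) by $\tau^2(1-\tau)^4$. The first term becomes
$$\tfrac38s^{-1/2}(1-s)^4(1-18s+9s^2).$$
In the second term put $t=w\cos\vartheta$, and then $\eta^2=(\tau-t^2)/(1-t^2)$. It becomes
$$15\int_0^{\sqrt s}(3+4\tau-7\eta^2)\{\tau^2-(8\tau-6\tau^2)\eta^2+(\tau^2-8\tau+8)\eta^4\}\,d\eta$$
$$=\tfrac38s^{-1/2}(10s-25s^2+120s^3-22s^4+54s^5-9s^6).$$
The sum of the two terms is $\frac38s^{-1/2}P(s)$, where
$$P(s)=1-12s+62s^2-28s^3+105s^4=(1-6s)^2+s^2(26-28s+105s^2)>0 .$$

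Let $\Delta_0$ denote the unit mass at $0$. Since $h_0=1/4$, Lemma 2.5 yields $H=\int h_\lambda\,\mu(d\lambda)$ on all of $(0,1)$, where
$$\mu=\mu_0\Delta_0+q(\tau)\,d(\lambda^2),\qquad\mu_0=4H(\tfrac14),\qquad q(\tau)=\frac{3P(s)}{8\pi\tau^4\sqrt s}\,1\{\tau>\tfrac14\}. \tag{3.2}$$

*Step 3: $\delta^+$ is a posterior mean.* Give $(\lambda,R)$ the measure $\mu(d\lambda)\,2\pi^2R^{-3}dR$. Let $\theta$ be uniform on $\{\|\theta\|=\lambda R\}$, and let $z$ be uniform on the sphere of radius $R$ about $(\theta,0)$. By polar coordinates, the joint measure of $(\theta,z)$ is $\Pi_z(d\theta)\,dz$, where
$$\Pi_z(d\theta)=\frac{\mu_0}{\|z\|^6}\Delta_0(d\theta)+\frac{q(\tau)}{2\pi\|\theta\|R^8}\,d\theta,\qquad R^2=\|x-\theta\|^2+u^2,\qquad\tau=1-\frac{R^2}{\|\theta\|^2}. \tag{3.3}$$
Homogeneity and rotation invariance give
$$M(z):=\Pi_z(\mathbb R^3)=\|z\|^{-6}A_1(v),\qquad\int\theta\,\Pi_z(d\theta)=\|z\|^{-6}A_2(v)\,x .$$

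Take $\phi$ as in Lemma 2.2. Integrate $\phi(v)\|x\|^2$ and $\phi(v)\theta^\top x$ over $\{1\le\|z\|\le2\}$ against the joint measure. Only bounded $\lambda$ contribute. At fixed $\lambda$ write $z=Rz_1$; the integral in $R$ is then $\int1\{1\le R\|z_1\|\le2\}\,dR/R=\log2$. Lemma 2.2 and $H=\int h_\lambda\,d\mu$ now give
$$A_1=C(2H+vH'),\qquad A_2=CH'\qquad\text{a.e.},$$
with the same constant in both.

Let $E_z$ denote expectation under $\Pi_z/M(z)$. By (2.4), and because $H=v^{-1/2}(1-v)^{-3/2}$ for $v\ge1/4$, we obtain, for almost every $z$,
$$E_z\theta=\delta^+(z),\qquad M(z)\asymp\|z\|^{-1}|u|^{-5}. \tag{3.4}$$

*Step 4: posterior bounds.* On the support of $\Pi_z$, either $\theta=0$ or $R^2\le\frac34\|\theta\|^2$. Hence
$$\|z\|\le\|\theta\|+R\le C\|z\|,\qquad|u|\le R,\qquad\|\theta-x\|\le R. \tag{3.5}$$
Put $\Xi=E_z[\theta\mid R]-\delta^+(z)$. We claim that
$$E_z(R/|u|)^{9/2}\le C,\qquad\|\Xi\|\le CR^2/\|z\|. \tag{3.6}$$

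By scaling, we may take $\|z\|=1$. Then
$$\tau-\frac14=\frac{16v-4-\|\theta-4x\|^2}{4\|\theta\|^2},\qquad q(\tau)\le C(\tau-\tfrac14)^{-1/2}\quad(\tau>\tfrac14).$$
Integrating over the ball about $4x$ on which $\tau>1/4$ gives $\int q\,d\theta\le C$. Also $\|\theta\|>1/2$ wherever $q>0$. Therefore $\Pi_z(R>0.1)\le C$.

When $R\le0.1$, we have $0.9\le\|\theta\|\le1.1$ and $\tau\in[80/81,1]$. On this interval $q$ is smooth and positive. Thus
$$\int R^{9/2}\,d\Pi_z\le C+C\int_{\mathbb R^3}(\|x-\theta\|^2+u^2)^{-7/4}\,d\theta\le C|u|^{-1/2}.$$
With (3.4), this proves the first bound in (3.6).

Given a value $R\le0.1$, the parameter $\theta$ lies on a sphere about $x$ of radius at most $R$. Its conditional density with respect to the uniform law is proportional to $q(\tau)/\|\theta\|$, and so equals $1+O(R)$. Hence $E_z[\theta\mid R]=x+O(R^2)$. For $R>0.1$ the same estimate follows from (3.5). Finally, $\|\delta^+-x\|\le\frac23u^2\le R^2$. This proves the second bound.

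*Step 5: cutoffs.* For $L\ge1$ define
$$\chi=\Big(1-\frac{\max\{|\log R|,\,|\log(\|\theta\|+R)|\}}L\Big)_+,$$
$$\sigma_L(z)=(E_z\chi^2)^{1/2},\qquad e_L(z)=\frac{E_z[(\theta-\delta^+)\chi^2]}{\sigma_L(z)},$$
with $e_L=0$ where $\sigma_L=0$. We show that
$$\sup_{L\ge1}\int\|e_L\|^2M\,dz<\infty. \tag{3.7}$$

Given $z$, let $\theta_1$ be a conditionally independent copy of $\theta$ given $R$. Let $(\theta_2,R_2)$ be an independent copy of $(\theta,R)$. Write $\chi_1$ and $\chi_2$ for the values of $\chi$ at $(\theta_1,R)$ and $(\theta_2,R_2)$. Since $E_z\Xi=0$,
$$E_z[(\theta-\delta^+)\chi^2]=\tfrac12E_z[(\theta-\theta_1)(\chi^2-\chi_1^2)]+E_z[\Xi\,(\chi^2-\chi_2^2)].$$
The Cauchy–Schwarz inequality and $E_z(\chi+\chi_i)^2\le4\sigma_L^2$ give
$$\|e_L\|^2\le C\,E_z\big[\|\theta-\theta_1\|^2(\chi-\chi_1)^2+\|\Xi\|^2(\chi-\chi_2)^2\big].$$

Put $\Lambda=\max(R,R_2)/|u|\ge1$. By (3.5),
$$\|\theta-\theta_1\|\le2R,\qquad|\chi-\chi_1|\le\frac{2R}{L\|z\|},\qquad|\chi-\chi_2|\le\frac{C(1+\log\Lambda)}L .$$
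Both differences of $\chi$ vanish unless $\Lambda|u|>e^{-L}$ and $|\log\|z\||\le L+C$. Using (3.6), we obtain
$$\|e_L\|^2\le\frac{Cu^4}{L^2\|z\|^2}\,E_z\big[\Lambda^{17/4}1\{\Lambda|u|>e^{-L}\}\big]\le\frac{Cu^4}{L^2\|z\|^2}\min\{1,(e^L|u|)^{1/4}\}.$$
Now use (3.4), with the coordinates $\rho=\|z\|$ and $t=|u|/\rho$:
$$\int\|e_L\|^2M\,dz\le\frac C{L^2}\int_{|\log\rho|\le L+C}\frac{d\rho}\rho\int_0^1\min\{1,(e^L\rho t)^{1/4}\}\,\frac{dt}t .$$
The inner integral is at most $CL$ on the range of the outer one. This proves (3.7).

*Step 6: conclusion.* Let $f=\delta-\delta^+$. The prior of Step 3, multiplied by $\chi^2$, is a finite measure under which $\delta^+$ has finite integrated risk. Given $\theta$, it is absolutely continuous in $R$. By Step 1, the integrated risk of $\delta$ is no larger. Expanding the squares gives, in $L^2(M\,dz)$,
$$\|\sigma_Lf\|^2\le2\langle\sigma_Lf,e_L\rangle, \tag{3.8}$$
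with both sides finite. By (3.7), $\|\sigma_Lf\|\le C$. Since $\sigma_L\uparrow1$, it follows that $f\in L^2(M\,dz)$ and that $\sigma_Lf\to f$ in norm.

By (3.4) and dominated convergence, $e_L\to0$ almost everywhere. Being bounded in $L^2(M\,dz)$, the functions $e_L$ also tend to zero weakly. Letting $L\to\infty$ in (3.8) gives $\|f\|=0$. Since $M>0$ almost everywhere, $\delta=\delta^+$ almost everywhere. ∎

## 4. Conclusions

With unknown covariance, the explicit rule (3.1) dominates the positive-part James–Stein estimator under every elliptical law with finite second moments. It requires neither a density nor unimodality.

In the spherical linear model, Theorems 3.2 and 3.3 show that a distribution-free improvement exists exactly when $(p,k)\ne(3,1)$. In the exceptional case the sign of the mixing weight decides the matter. By Corollary 3.1(ii), one estimator improves on $\delta^+$ under all positive scale mixtures of normals with finite second moments. By Theorem 3.3, none does so under all finite signed mixtures.

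We do not claim that the gain (2.6) is numerically large, or that the improved rules are admissible. For $p+m\le5$ the perturbation comes from a separation argument and is not given in closed form. For $p+m\le4$ we have classified only the James–Stein constant, and the other values of $\alpha$ remain to be settled.
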